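\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Plan}{\textsc{CAPI-Qpi-Plan}}
\newcommand{\Measure}{\textsc{Measure}}
\DeclareMathOperator{\Cover}{Cover}
\DeclareMathOperator{\LSE}{LSE}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{A Short Analysis of Confident Approximate Policy Iteration\\
for Local Planning in $q^\pi$-realizable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

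\begin{document}
\maketitle

\begin{abstract}
We study planning with local access to a simulator of a $\gamma$-discounted
Markov decision process in which the action-value function of every stationary
deterministic policy is within $\epsilon$ of a linear function of $d$ features.
\citet{weisz2022} showed that their planner \Plan{} finds an
$\Ot((\epsilon+\omega)\sqrt d/(1-\gamma))$-optimal policy with
$\Ot(d(1-\gamma)^{-4}\omega^{-2})$ queries, for any $\omega>0$. We give a short,
self-contained proof of this theorem. The original proof maintains an optimality
guarantee for every intermediate policy throughout the run. Ours looks only at
the policies held at the end. Once these are completed by an optimal policy on
the states the planner has not covered, their suboptimality satisfies a one-line
recursion in the supremum norm. The same lemmas show that a small variant of the
planner attains both bounds without knowing $\epsilon$.
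\end{abstract}

\section{Introduction}\label{sec:intro}

A planner for a large Markov decision process (MDP) has to generalize from the
few states that it can afford to simulate. Under \emph{local access}
\citep{yin2022}, it also has to find those states: it may query the simulator,
and inspect features, only at the initial state $s_0$ and at states returned by
earlier queries. Its task is to output a policy whose value at $s_0$ is close to
optimal. The quality of the features is measured as follows (the notation is
recalled in Section~\ref{sec:prelim}).

\begin{definition}[Approximate $q^\pi$-realizability]\label{def:eps}
For $B,L>0$ and a feature map $\phi:\cS\times\cA\to\R^d$ with
$\|\phi(s,a)\|_2\le L$, let
\[
\epsilon=\sup_\pi\ \inf_{\|\theta\|_2\le B}\ \sup_{s,a}\
|q^\pi(s,a)-\ip{\phi(s,a),\theta}|,
\]
where $\pi$ ranges over the stationary deterministic policies.
\end{definition}

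Given an accuracy parameter $\omega>0$, put
\begin{equation}\label{eq:eta}
\lambda=\omega^2/B^2,\qquad
\tilde d=4d\log(1+4L^2/\lambda),\qquad
\eta=(\epsilon+\omega)\big(\sqrt{\tilde d}+1\big).
\end{equation}
Our subject is the main theorem of \citet[Theorem~1.2]{weisz2022}, which we state
with an explicit constant. Their proof gives $9$ in place of $5$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$, $\omega>0$ and $s_0\in\cS$. Using only local access,
\Plan{} makes $\Ot(d(1-\gamma)^{-4}\omega^{-2})$ queries and returns a stationary
deterministic policy $\pi$ that, with probability at least $1-\delta$, satisfies
\begin{equation}\label{eq:main}
v^\star(s_0)-v^\pi(s_0)\le\frac{5\eta}{1-\gamma}
=\Ot\Big(\frac{(\epsilon+\omega)\sqrt d}{1-\gamma}\Big).
\end{equation}
\end{theorem}

The planner changes an action only if the estimated gain exceeds twice a
\emph{margin}. \citet{weisz2022} call this parameter $\omega$ in their Section~3
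and suppress it in the planner's pseudocode, while their proof (Appendix~E) takes
it to be $\eta$. Theorem~\ref{thm:main} likewise concerns the margin $\eta$. With
margin $\omega$ the statement would be false (Appendix~\ref{app:margin}). Since
$\eta$ depends on $\epsilon$, we also show how to do without this knowledge.

\begin{theorem}[Unknown approximation error]\label{thm:unknown}
A variant of \Plan{} that is not given $\epsilon$ satisfies
Theorem~\ref{thm:main} with $10$ in place of $5$.
\end{theorem}

\Plan{} builds on \textsc{Confident MC-LSPI} of \citet{yin2022}, which estimates
action values by rollouts from a growing list of state-action pairs and
extrapolates them by least squares to the states that the list \emph{covers}. The
extrapolation bound goes back to \citet{lattimore2020}. \citet{weisz2022} saved a
factor $1/(1-\gamma)$ in suboptimality by introducing the margin. They saved a
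factor $d$ in queries by keeping all earlier estimates and decisions when the
list grows.

The second saving is what makes their proof long. The planner holds policies
$\pi_0,\dots,\pi_H$, each of which changes during the run and has its own growing
cover. The proof shows, by induction over the run, that each policy is always
suitably close to optimal on its current cover. For each update, it replaces the
policy by an optimal one off that cover, spreads the guarantee to all states by a
hitting-time argument, and transfers it back as a second notion, ``next-state
optimality''. Two more inductions over the run identify the accumulated updates
with a single update from accurate estimates.

Our proof differs in three ways (see also Table~\ref{tab:compare}).
\begin{enumerate}
\item We make no claim about optimality during the run. Only the \emph{final}
cover $K$ is used, and on $K$ each final policy is one update of its predecessor.
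\item We track the supremum-norm suboptimality of the policy that follows $\pi_l$
on $K$ and is optimal elsewhere. Because $K$ is the same for all $l$, this
quantity contracts directly, up to an additive error (Lemma~\ref{lem:step}).
Hitting times and next-state optimality are not needed.
\item Rollout estimates must be accurate for all continuations of a policy off
the cover at once. The failure events of these continuations are nested, so
Hoeffding's inequality for a single policy suffices (Lemma~\ref{lem:measure}). We
do not estimate the probability of leaving the cover.
\end{enumerate}

The planner, the idea of estimates valid for all continuations, and the optimal
continuation as a comparison policy are due to \citet{weisz2022}.
\citet{tian2024} also argue from accuracy on the final cover. They do so in a
regret analysis of natural policy gradient for constrained MDPs, which yields a
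mixture policy at a query cost cubic in the inverse accuracy. \citet{ke2026}
freeze the estimate at a state when it is first covered, in finite-horizon MDPs
with deterministic transitions. Neither paper reproves Theorem~\ref{thm:main},
and we know of no earlier proof other than the original.

Section~\ref{sec:prelim} fixes notation and states the textbook facts we use.
Section~\ref{sec:capi} analyzes one policy update. Section~\ref{sec:planning}
describes the planner and proves both theorems. The appendix is not needed for
either proof.

\begin{table}[t]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}. The middle column uses the
numbering of the arXiv version.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & \citet{weisz2022} & This paper\\
\midrule
Progress of the policies & Lemmas 3.1, 3.4, 4.4, 4.8, D.2 & Lemma~\ref{lem:step}\\
Accuracy of rollouts & Lemma 4.2 & Lemma~\ref{lem:measure}\\
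Least squares, size of the list & Lemma 4.3, elliptical potential lemma & Lemma~\ref{lem:core}\\
Reuse of earlier estimates & Lemmas 4.5--4.7, D.1, F.1, F.2 & Lemma~\ref{lem:final}\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminaries}\label{sec:prelim}

The MDP has a measurable state space $\cS$, a finite ordered action set $\cA$
with first element $a_1$, and a discount factor $\gamma\in(0,1)$. Ties between
actions go to the earliest one. A query at $(s,a)$ returns a fresh sample of a
reward in $[0,1]$, with mean $r(s,a)$, and of a next state, with law
$P(\cdot|s,a)$. All sets and maps are assumed measurable. We write
$\|x\|_M^2=x^\top Mx$, and $\Ot$ hides factors polylogarithmic in $d$, $B$, $L$,
$1/\omega$, $1/\delta$ and $1/(1-\gamma)$.

A \emph{policy} is a map $\sigma:\cS\to\cA$. Its expected discounted return is
$v^\sigma(s)$ from the state $s$, and $q^\sigma(s,a)$ if the first action is $a$.
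These values lie in $[0,1/(1-\gamma)]$ and satisfy
\[
v^\sigma(s)=q^\sigma(s,\sigma(s)),\qquad
q^\sigma(s,a)=r(s,a)+\gamma\int v^\sigma(s')\,P(\mathrm ds'|s,a).
\]
We fix a policy $\pi^\star$ whose value $v^\star$ is optimal at every state
\citep{puterman1994}. Subtracting the equations for $\pi^\star$ and $\sigma$ gives
\begin{equation}\label{eq:contract}
v^\star(s)-q^\sigma(s,\pi^\star(s))\le\gamma\|v^\star-v^\sigma\|_\infty .
\end{equation}
We use the policy improvement theorem in the form
\begin{equation}\label{eq:improve}
q^\sigma(s,\sigma'(s))\ge v^\sigma(s)\ \text{ for all }s
\quad\Longrightarrow\quad
v^{\sigma'}(s)\ge q^\sigma(s,\sigma'(s))\ \text{ for all }s .
\end{equation}
Indeed, the hypothesis says that $Tv^\sigma\ge v^\sigma$ for the Bellman operator
$T$ of $\sigma'$. This operator is a monotone contraction, so $T^kv^\sigma$
increases to $v^{\sigma'}$.

Finally, we use the inequality of \citet{hoeffding1963}: the average of $n$
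independent variables in $[0,c]$ exceeds its mean by $t>0$ or more with
probability at most $\exp(-2nt^2/c^2)$, and likewise for the lower tail.

\section{Confident Approximate Policy Iteration with partial policies}
\label{sec:capi}

A \emph{partial policy} on $K\subseteq\cS$ is a map $\pi:K\to\cA$. A
\emph{completion} of $\pi$ is a policy that agrees with $\pi$ on $K$. Let $\pi^+$
be the completion that follows $\pi^\star$ off $K$, and define
\[
\Delta(\pi)=\|v^\star-v^{\pi^+}\|_\infty\le\frac1{1-\gamma}.
\]
Given $\hat q:K\times\cA\to\R$ and a margin $\tau>0$, the confident update of
\citet{weisz2022} is the partial policy on $K$ given by
\begin{equation}\label{eq:update}
U_\tau(\hat q,\pi)(s)=
\begin{cases}
\argmax_a\hat q(s,a)&\text{if }\max_a\hat q(s,a)>\hat q(s,\pi(s))+2\tau,\\
\pi(s)&\text{otherwise.}
\end{cases}
\end{equation}
We say that $\hat q$ is \emph{$\tau$-accurate for $\pi$} if
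$|\hat q-q^\sigma|\le\tau$ on $K\times\cA$ for every completion $\sigma$ of $\pi$.

\begin{lemma}[One update]\label{lem:step}
Let $\hat q$ be $\tau$-accurate for $\pi$, let $\pi'=U_\tau(\hat q,\pi)$, and put
$D=\gamma\Delta(\pi)+4\tau$. Then every completion $\sigma'$ of $\pi'$ satisfies
$v^\star-v^{\sigma'}\le D$ on $K$. Moreover, $\Delta(\pi')\le D$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the completion of $\pi$ that agrees with $\sigma'$ off $K$.
Wherever $\sigma'$ and $\sigma$ differ, the estimated gain exceeds $2\tau$, so
the true gain $q^\sigma(s,\sigma'(s))-v^\sigma(s)$ is positive. Thus
\eqref{eq:improve} applies. For $s\in K$, the action $\sigma'(s)$ maximizes
$\hat q(s,\cdot)$ up to $2\tau$. Using accuracy first for $\sigma$ and then for
$\pi^+$, we get
\[
v^{\sigma'}(s)\ge q^\sigma(s,\sigma'(s))
\ge\hat q(s,\sigma'(s))-\tau
\ge\hat q(s,\pi^\star(s))-3\tau
\ge q^{\pi^+}(s,\pi^\star(s))-4\tau .
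\]
By \eqref{eq:contract}, the right side is at least $v^\star(s)-D$.

For the second claim take $\sigma'=(\pi')^+$, so that $\sigma=\pi^+$. Only the
states $s\notin K$ remain. There $\sigma'(s)=\pi^\star(s)$, and
\eqref{eq:improve} and \eqref{eq:contract} give
$v^{\sigma'}(s)\ge q^{\pi^+}(s,\pi^\star(s))\ge v^\star(s)-D$.
\end{proof}

\section{Local access planning with $q^\pi$-realizability}\label{sec:planning}

It remains to show that the planner ends with partial policies on a common set,
each obtained from the previous one by an update with $\eta$-accurate estimates.
We assume $\omega<4/(1-\gamma)$, since otherwise every policy satisfies
\eqref{eq:main} and no query is needed.

\subsection{Estimation oracle}

For a failure probability $\zeta\in(0,1]$, let
\[
H=\Big\lceil\frac{\log(\omega(1-\gamma)/4)}{\log\gamma}\Big\rceil,\qquad
n=\Big\lceil\frac{8\log(2/\zeta)}{\omega^2(1-\gamma)^2}\Big\rceil,
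\qquad\text{so that}\quad\frac{\gamma^H}{1-\gamma}\le\frac\omega4 .
\]
The routine $\Measure(z,\pi,K)$ takes a state-action pair $z$ and a partial
policy $\pi$ on $K$. It runs $n$ rollouts of $H$ queries each, starting with $z$
and then following $\pi$. If it ever needs an action at a state $s\notin K$, it
stops and \emph{discovers} $s$. Otherwise it \emph{succeeds} and returns the
average $y$ of the $n$ discounted reward sums.

\begin{lemma}[Rollouts]\label{lem:measure}
With probability at least $1-\zeta/2$, either $\Measure(z,\pi,K)$ discovers a
state, or $|y-q^\sigma(z)|\le\omega$ for all completions $\sigma$ of $\pi$
simultaneously.
\end{lemma}

\begin{proof}
For $x\in\R$, let $E(x)$ be the event that the call succeeds and $y<x-\omega$.
Fix a completion $\sigma$. The call can be simulated by drawing $n$ independent
$H$-step trajectories of $\sigma$ from $z$ and reading them until the routine
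stops. On success, $y$ is the average of their discounted reward sums, whose mean
is within $\omega/4$ of $q^\sigma(z)$. By Hoeffding's inequality,
\[
\Pr\big[E(q^\sigma(z))\big]\le\exp\big(-2n(3\omega/4)^2(1-\gamma)^2\big)
\le(\zeta/2)^9\le\zeta/4 .
\]
The call itself does not depend on $\sigma$, and $E(x)$ grows with $x$. Choose
completions $\sigma_k$ such that $q^{\sigma_k}(z)$ is nondecreasing and tends to
$\sup_\sigma q^\sigma(z)$. Then $\bigcup_\sigma E(q^\sigma(z))$ is the increasing
union of the events $E(q^{\sigma_k}(z))$, so it too has probability at most
$\zeta/4$. Overestimation is handled symmetrically.
\end{proof}

For a list $C$ of state-action pairs with values $y(z)$, $z\in C$, define
\[
V_C=\lambda I+\sum_{z\in C}\phi(z)\phi(z)^\top,\qquad
\LSE_{C,y}(s,a)=\phi(s,a)^\top V_C^{-1}\sum_{z\in C}\phi(z)y(z).
\]
A pair $z$ is \emph{covered} by $C$ if $\|\phi(z)\|_{V_C^{-1}}\le1$, and
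$\Cover(C)$ is the set of states $s$ such that $(s,a)$ is covered for every $a$.
Members of $C$ are covered, and appending to $C$ can only enlarge the cover. We
call $C$ a \emph{core list} if no member is covered by the list of its
predecessors. The next lemma is standard
\citep{lattimore2020,yin2022,weisz2022}; we include a proof for completeness.

\begin{lemma}[Core lists]\label{lem:core}
A core list $C$ has at most $\tilde d$ members. If a policy $\sigma$ satisfies
$|y-q^\sigma|\le\omega$ on $C$, then $|\LSE_{C,y}-q^\sigma|\le\eta$ on
$\Cover(C)\times\cA$.
\end{lemma}

\begin{proof}
Let $t=|C|/d$ and $c=L^2/\lambda$. Appending an uncovered pair $z$ multiplies the
determinant of the current matrix $V$ by $1+\|\phi(z)\|_{V^{-1}}^2>2$. With the
AM--GM inequality for eigenvalues, this gives
$2^{|C|}\le\det(V_C/\lambda)\le(1+ct)^d$. Hence
$ct\ge2^t-1\ge2^{t/2}\,t\log2$, where the last step is $\sinh x\ge x$ at
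$x=(t\log 2)/2$. If $t>0$, it follows that
$t\le2\log_2(c/\log2)\le4\log(1+4c)$.

Next, fix $\epsilon'>\epsilon$ and $\theta$ with $\|\theta\|_2\le B$ and
$|q^\sigma-\ip{\phi,\theta}|\le\epsilon'$ everywhere. For a covered pair $(s,a)$,
put $u=V_C^{-1}\phi(s,a)$. Expanding $\phi(s,a)=V_Cu$ gives
\[
\LSE_{C,y}(s,a)-\ip{\phi(s,a),\theta}
=\sum_{z\in C}\ip{u,\phi(z)}\big(y(z)-\ip{\phi(z),\theta}\big)-\lambda\ip{u,\theta}.
\]
Here $\sum_z\ip{u,\phi(z)}^2+\lambda\|u\|_2^2=\|\phi(s,a)\|^2_{V_C^{-1}}\le1$. By
Cauchy--Schwarz, the right side is at most
$(|C|(\omega+\epsilon')^2+\lambda B^2)^{1/2}\le(\omega+\epsilon')\sqrt{\tilde d}+\omega$
in absolute value. Add $\epsilon'$ and let $\epsilon'\downarrow\epsilon$.
\end{proof}

\subsection{Main algorithm}

Algorithm~\ref{alg:plan} runs $N$ levels of policy iteration. It starts again
from level $0$ whenever the core list grows, but \emph{it never overwrites an
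estimate or an action}. The call in Line~\ref{line:measure} is well defined:
$\pi_0$ is defined everywhere, and for $l\ge1$ the preceding level has just
filled in $\pi_l$ on $\Cover(C)$.

\begin{algorithm}[t]
\caption{\Plan{} in write-once form (the original has $N=H$ and $\tau_l=\eta$)}
\label{alg:plan}
\begin{algorithmic}[1]
\Require number of levels $N$, margins $\tau_0,\dots,\tau_{N-1}$;
\Measure{} uses $\zeta=\delta/(\tilde dN)$
\State $C\gets()$, $\pi_0\equiv a_1$; all $y_l(z)$, $\hat q_l(s,\cdot)$ and
$\pi_{l+1}(s)$ are blank
\For{$l=0,\dots,N-1$}\label{line:pass}
  \For{each $z\in C$ with $y_l(z)$ blank}
    \State call $\Measure(z,\pi_l,\Cover(C))$\label{line:measure}
    \If{it discovers $s$} append an uncovered pair $(s,a)$ to $C$ and restart
    at Line~\ref{line:pass}
    \EndIf
    \State $y_l(z)\gets$ the returned value
  \EndFor
  \For{all $s\in\Cover(C)$ with $\pi_{l+1}(s)$ blank}\label{line:states}
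    \State $\hat q_l(s,\cdot)\gets\LSE_{C,y_l}(s,\cdot)$ and
    $\pi_{l+1}(s)\gets U_{\tau_l}(\hat q_l,\pi_l)(s)$\label{line:write}
  \EndFor
\EndFor
\If{$s_0\notin\Cover(C)$}
  \State append uncovered pairs $(s_0,a)$ one at a time until
  $s_0\in\Cover(C)$; restart at Line~\ref{line:pass}
\EndIf
\State \Return $\pi_N$, completed by $a_1$ where it is blank
\end{algorithmic}
\end{algorithm}

Line~\ref{line:states} does not enumerate states. The planner records only the
current length of $C$ and the least-squares coefficient vector. To evaluate
$\pi_{l+1}(s)$, it evaluates $\pi_l(s)$ and applies \eqref{eq:update} with the
first record of level $l$ whose list covers $s$. Local access is therefore enough.

With $N=H$ and $\tau_l=\eta$, this is Algorithm~3 of \citet{weisz2022} in
different notation (their \textbf{break} starts the next iteration of the main
loop). That algorithm keeps a list $C_l$ for each level and works at the lowest
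level with a missing estimate. A discovery creates a missing estimate at level
$0$. Finishing level $l$ copies $C_l$ to $C_{l+1}$, which creates one at level
$l+1$. So it visits the levels in our order, and the list at the active level is
our $C$. It preserves $\pi_{l+1}$ on $\Cover(C_{l+1})$, which is where our
$\pi_{l+1}$ is not blank, and it plays $a_1$ at our blank states. Our first pass,
with $C$ empty, makes no query and writes $a_1$ on $\Cover(())$, matching its
initialization. The two versions thus make the same queries and return the same
policy.

From now on $\pi_l$ and $\hat q_l$ denote the \emph{final} values, restricted to
the \emph{final} cover $K$.

\begin{lemma}[The final policies]\label{lem:final}
Algorithm~\ref{alg:plan} stops after at most $2\tilde dNnH$ queries, with
$s_0\in K$ and $\pi_{l+1}=U_{\tau_l}(\hat q_l,\pi_l)$ on $K$ for all $l<N$. With
probability at least $1-\delta$, $\hat q_l$ is $\eta$-accurate for $\pi_l$ for
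all $l<N$.
\end{lemma}

\begin{proof}
The list $C$ is always a core list, and it grows before each restart. So the
algorithm stops, and then $s_0\in K$. Each call to \Measure{} appends a pair or
fills one entry $y_l(z)$. There are therefore at most
$\tilde d+\tilde dN\le2\tilde dN$ calls, each making at most $nH$ queries. (If
there is any call, then $\tilde d\ge1$, so $\zeta\le1$.) The last pass leaves no
blank on $K$, and the identity written in Line~\ref{line:write} stays true
because nothing is overwritten.

Apply Lemma~\ref{lem:measure} to each call, conditionally on the past. With
probability at least $1-2\tilde dN\cdot\zeta/2=1-\delta$, its conclusion holds
for every call. On this event, let $\sigma$ be any completion of the final
$\pi_l$. Every cover used during the run lies in $K$, so $\sigma$ also completes
the partial policy of every call at level $l$. Hence
$|y_l(z)-q^\sigma(z)|\le\omega$ for all $z\in C$. For each $s\in K$, the estimate
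$\hat q_l(s,\cdot)$ was computed from these values on a core list covering $s$.
By Lemma~\ref{lem:core}, it is within $\eta$ of $q^\sigma(s,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N=H$ and $\tau_l=\eta$. By Lemma~\ref{lem:final}, the planner makes at most
$2\tilde dnH^2=\Ot(d(1-\gamma)^{-4}\omega^{-2})$ queries. On the event of that
lemma, Lemma~\ref{lem:step} gives
\[
\Delta(\pi_{l+1})\le\gamma\Delta(\pi_l)+4\eta\qquad(l<H).
\]
The returned policy $\pi$ completes $\pi_H$, and $s_0\in K$. So the first claim
of Lemma~\ref{lem:step} gives
\[
v^\star(s_0)-v^\pi(s_0)\le\gamma\Delta(\pi_{H-1})+4\eta
\le\frac{\gamma^H+4\eta}{1-\gamma}\le\frac{5\eta}{1-\gamma}.\qedhere
\]
\end{proof}

\subsection{Unknown approximation error}

Lemma~\ref{lem:final} holds for any margins. We can therefore let them decrease,
and select the best level afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
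Let $\rho=(1+\gamma)/2$ and $\tau_l=\rho^l$, and let $N$ be the least positive
integer with $\rho^{N-1}\le\omega$. Run Algorithm~\ref{alg:plan}, but return the
completion $\pi$ of $\pi_j$ by $a_1$, where $j<N$ maximizes
$\hat q_j(s_0,\pi_j(s_0))$. None of these choices involves $\epsilon$. As
$N=\Ot(1/(1-\gamma))$, the query bound is unchanged.

Work on the event of Lemma~\ref{lem:final}, and let $k\ge0$ be least with
$\rho^k\le\eta$. Then $k<N$, because $\omega\le\eta$. For $l<k$ we have
$\tau_l>\eta$, so Lemma~\ref{lem:step} gives
$\Delta(\pi_{l+1})\le\gamma\Delta(\pi_l)+4\rho^l$. Since
$8\gamma+4(1-\gamma)=8\rho$, induction yields
$\Delta(\pi_k)\le8\rho^k/(1-\gamma)\le8\eta/(1-\gamma)$. By accuracy at levels
$j$ and $k$,
\[
v^\pi(s_0)\ge\hat q_j(s_0,\pi_j(s_0))-\eta
\ge\hat q_k(s_0,\pi_k(s_0))-\eta
\ge v^{\pi_k^+}(s_0)-2\eta
\ge v^\star(s_0)-\frac{10\eta}{1-\gamma}.\qedhere
\]
\end{proof}

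\section{Conclusions and future work}

Seen from the end of its run, \Plan{} is a single run of confident policy
iteration on a fixed set of states. Its guarantee then follows from one recursion
for the optimal completions of its policies. The argument also allows decreasing
margins, which remove the need to know $\epsilon$.

We have not revisited the memory and computation bounds or the lower bounds of
\citet{weisz2022}. We also leave open their question of whether the factor
$(1-\gamma)^{-4}$ in the query cost can be improved. Lemma~\ref{lem:step} does not
depend on how the estimates are obtained, so it would apply to any cheaper
estimator that is accurate for all completions.

\appendix

\section{The margin cannot be the rollout accuracy}\label{app:margin}

This appendix serves only to justify our reading of the margin in
Theorem~\ref{thm:main}. It adds features to the chain of
\citet[Example~6.4]{bertsekas1996}, which is also described by
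\citet{scherrer2012}.

\begin{proposition}
Let $\gamma\in[0.9,1)$, $b=(1-\gamma)^2$ and $\omega=b/10$. There is a
deterministic MDP with $d=2H+3$, $L=1$, $B=\sqrt d/(1-\gamma)$ and
$\epsilon\le3b/2$ on which Algorithm~\ref{alg:plan}, run with $N=H$ and
$\tau_l=\omega$, returns a policy $\pi$ with $v^\star(s_0)-v^\pi(s_0)\ge1/2$.
\end{proposition}

For these parameters the bound \eqref{eq:main} is $\Ot(\sqrt{1-\gamma})$, which
tends to $0$ as $\gamma\to1$.

\begin{proof}
\emph{The MDP.} There are $d$ actions, and the states are $s_0,x_0,\dots,x_H$.
Let $c_i=b(1-\gamma^i)/(1-\gamma)\le0.1$. At $x_i$, the action $a_1$
\emph{moves} to $x_{\max(i-1,0)}$ and pays $1/2$. Every other action \emph{stays}
at $x_i$ and pays $1/2-c_i$. At $s_0$, one action pays $1$ and leads to $x_H$,
and for each $j\in\{0,\dots,H\}$ two actions pay $0$ and lead to $x_j$. Every
$x_i$ has optimal value $\bar v=1/(2(1-\gamma))$, and every policy attains this
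value at $x_0$.

\emph{The features.} The $d$ actions at $s_0$ receive the standard basis vectors.
Let $f_j$ be the average of the two vectors whose actions pay $0$ and lead to
$x_j$. If $(x_i,a)$ leads to $x_j$, set
\[
\phi(x_i,a)=f_j+\frac{r(x_i,a)+\beta_a}{\gamma\bar v}\,f_0,
\qquad\text{where }\beta_{a_1}=0\text{ and }\beta_a=3b/2\text{ otherwise.}
\]
The fraction lies in $[0,1/8]$, so all features satisfy
$1/\sqrt2\le\|\phi\|_2\le1$ and $\|\phi\|_1\le2$. For any policy $\sigma$, the
vector $\theta=q^\sigma(s_0,\cdot)$ has norm at most $B$, is exact at $s_0$, and
satisfies $\ip{f_j,\theta}=\gamma v^\sigma(x_j)$. Hence
$\ip{\phi(x_i,a),\theta}=q^\sigma(x_i,a)+\beta_a$, and $\epsilon\le3b/2$.

\emph{The run.} Since $\lambda<1/2$, the empty list covers nothing, and the
planner appends all $d$ pairs at $s_0$. Then $V_C=(1+\lambda)I$, and every state
is covered. Each measurement is exact up to a truncation error of $\omega/4$, so
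\[
|(1+\lambda)\hat q_l(x_i,a)-q^{\pi_l}(x_i,a)-\beta_a|\le\omega/2 .
\]
We show by induction that $\pi_l$ moves at every $x_i$ with $i>l$, and that
$\bar v-v^{\pi_l}(x_l)=c_l/(1-\gamma)$. This holds for $l=0$. If it holds for
some $l<H$, then for $i>l$ we have
$\bar v-v^{\pi_l}(x_i)=\gamma^{i-l}c_l/(1-\gamma)$, and therefore
\[
q^{\pi_l}(x_i,\text{stay})-q^{\pi_l}(x_i,\text{move})
=\gamma^{i-l}c_l-c_i=-b\,\frac{1-\gamma^{i-l}}{1-\gamma}.
\]
This equals $-b$ for $i=l+1$ and is at most $-1.9b$ for larger $i$. The estimated
gain from staying is thus at least $0.4b/(1+\lambda)>2\omega$ at $x_{l+1}$, and
negative at $x_i$ for $i>l+1$. So $\pi_{l+1}$ stays at $x_{l+1}$ and moves at all
later states, which completes the induction.

In particular, $\bar v-v^{\pi_H}(x_H)=1-\gamma^H$. At $s_0$, the policy $\pi_H$
loses $\gamma(1-\gamma^H)\ge1/2$ if it takes the action that pays $1$, and at
least $1$ otherwise.
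\end{proof}

\end{document}
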